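# A Short Proof of the Sqrt(d), First Order Error Bound in $\mathcal W_2$-Distance for Langevin Monte Carlo beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Wang (2025) showed that Langevin Monte Carlo (LMC) has error $O(\sqrt d\,h)$ in $\mathcal W_2$-distance, uniformly in time, for smooth dissipative potentials satisfying a log-Sobolev inequality. We give a short proof of their theorem. Adding to the algorithm its own exponentially discounted drift error turns it into a Langevin diffusion that starts at equilibrium and has a small extra drift. One entropy estimate for this diffusion yields the result. No finite-time convergence theorem, Wasserstein ergodicity theorem or Harnack inequality is needed. We keep the original assumptions, stepsize range and convergence rate, with constants that are no larger. The constant multiplying $\sqrt d\,h$ can be taken linear in the log-Sobolev constant, where it was exponential.

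## 1. Introduction

A standard way to draw samples from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to simulate the Langevin stochastic differential equation (SDE)

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad b:=-\nabla U,\tag{1}$$

which leaves $\pi$ invariant. Here $W$ is a $d$-dimensional Brownian motion for a filtration $\{\mathcal F_t\}_{t\ge0}$. Freezing the drift over steps of length $h$ gives the LMC algorithm

$$\bar Y_{n+1}=\bar Y_n+h\,b(\bar Y_n)+\sqrt2\,(W_{(n+1)h}-W_{nh}),\qquad \bar Y_0=x_0,\tag{2}$$

where $x_0$ is $\mathcal F_0$-measurable with law $\nu$. We write $\nu\bar p_n$ for the law of $\bar Y_n$ and seek to bound $\mathcal W_2(\nu\bar p_n,\pi)$.

**Related literature.** For strongly convex $U$, Durmus and Moulines (2019) obtained the error $O(dh)$ with a Lipschitz Hessian. Li, Zha and Tao (2022) obtained $O(\sqrt d\,h)$ when $\nabla\Delta U$ grows at most linearly. Pedrotti and Whalley (2026) removed the third-derivative condition by a short argument, which relies on the contraction provided by strong convexity.

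Under a log-Sobolev inequality (LSI), Vempala and Wibisono (2019) proved an entropy bound that gives the error $O(\sqrt{dh})$. With more smoothness, Mou et al. (2022) reached the mixing time $\tilde O(d/\epsilon)$. Altschuler and Chewi (2024, Theorem 5.3) reached $\tilde O(\sqrt d/\epsilon)$, in the stronger sense of relative entropy, under a growth condition on $\nabla\Delta U$. Their framework combines local errors, a shifted process, and regularity and cross-regularity estimates for the transition kernels. Without contraction, its error terms grow with the number of steps.

The uniform-in-time bound $O(\sqrt d\,h)$ under LSI is Theorem 2.10 of Yang and Wang (2025). Their proof first establishes a quantitative form of the finite-time theorem of Milstein (1988). It then restarts this estimate on consecutive time windows, using the $\mathcal W_2$-ergodicity theorem of Wang (2020). The same design appears in (Wang & Yang, 2025; Yang & Wang, 2026), and in abstract form in (Schuh & Souttar, 2024). This suggests a question:

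**(Q).** *Can the uniform-in-time bound be derived directly from LSI, without comparing LMC with exact solutions of (1)?*

**Our contributions.** We show that it can.

- We reduce the theorem to an $L^2$ bound on one explicit integral, the discounted drift error of LMC. This bound takes one application of Itô's formula.
- We obtain every convergence rate below $2/\rho$, where $\rho$ is the LSI constant. At rate $1/\rho$, the discretization constant is linear in $\rho$ (Theorem 2.7).
- We recover Theorem 2.10 of Yang and Wang (2025) in full, including its explicit constants (Corollary 2.8).

The tools have well-known sources. Applying Girsanov's theorem to an auxiliary process that is steered towards another one goes back at least to Arnaudon, Thalmaier and Wang (2006); see also the feedback couplings of Hairer, Mattingly and Scheutzow (2011). Altschuler and Chewi (2024) brought this idea to discretization errors, and their method is the closest to ours. Adding discounted sums of errors to an iterate is familiar in stochastic approximation (Kushner & Yin, 2003). Our contribution is the particular process (9), which is explicit, starts from $\pi$, and never has to meet the algorithm.

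Section 2 states the results and outlines the proof. Section 3 states the two estimates on which it rests, and Section 4 concludes. The complete proof is in Appendices A–C. Appendix D only compares constants.

## 2. Main Results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|Z\|_2:=(\mathbb E|Z|^2)^{1/2}$, and $m(\phi):=\int\phi\,\mathrm dm$. Minimum and maximum are $\wedge$ and $\vee$. The Markov semigroup of (1) is $\{P_t\}_{t\ge0}$. The relative entropy of a probability measure $m$ is $H(m):=m(\log\frac{\mathrm dm}{\mathrm d\pi})$, with $H(m):=\infty$ unless $m\ll\pi$. With $\underline t:=h\lfloor t/h\rfloor$, we interpolate (2) by

$$Y_t:=x_0+\int_0^tb(Y_{\underline s})\,\mathrm ds+\sqrt2\,W_t,$$

so that $Y_{nh}=\bar Y_n$.

The five assumptions below are those of Theorem 2.10 in (Yang & Wang, 2025), and their constants do not depend on $d$. As is implicit there, $U\in C^3(\mathbb R^d)$.

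### 2.1. The Langevin SDE and the Log-Sobolev Inequality

**Assumption 2.1** (Dissipativity). For some $\mu,\mu'>0$ and all $x$, we have $\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd$.

**Assumption 2.2** (LSI). For some $\rho>0$ and all $\phi\in C_b^1(\mathbb R^d)$ with $\pi(\phi^2)=1$, we have $\pi(\phi^2\log\phi^2)\le\rho\,\pi(|\nabla\phi|^2)$.

Put $\eta:=2/\rho$. Besides Itô's formula and Girsanov's theorem, we use three textbook facts. The first is the Donsker–Varadhan formula (Dupuis & Ellis, 1997, Lemma 1.4.3). After rescaling the test function, it reads

$$\tfrac1qH(m)=\sup_{\phi\text{ bounded Borel}}\big\{m(\phi)-\log\|e^\phi\|_{L^q(\pi)}\big\},\qquad q\ge1.\tag{3}$$

The other two follow from LSI (Bakry et al., 2014, Theorems 5.2.3 and 9.6.1). They are hypercontractivity (Gross, 1975),

$$\|P_tf\|_{L^q(\pi)}\le\|f\|_{L^p(\pi)},\qquad p>1,\quad q=1+(p-1)e^{2\eta t},\tag{4}$$

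and Talagrand's inequality (Otto & Villani, 2000), valid for every probability measure $m$:

$$\mathcal W_2^2(m,\pi)\le\tfrac2\eta H(m).\tag{5}$$

### 2.2. Main Results for Langevin Monte Carlo

**Assumption 2.3** (Lipschitz gradient). The map $\nabla U$ is $L_1$-Lipschitz.

With $L_1':=|\nabla U(0)|/\sqrt d$, this gives $|b(x)|\le L_1'\sqrt d+L_1|x|$.

**Assumption 2.4** (Initial moment). $\mathbb E|x_0|^2\le\sigma_1d$.

**Assumption 2.5** (Third derivative). For all $x$, we have $|\nabla\Delta U(x)|\le L_0'\sqrt d+L_0|x|$.

We abbreviate

$$N:=\frac{1+\mu'+L_1'^2}{\mu},\qquad M:=\sigma_1\vee\frac{4N}3,\qquad B:=L_0'+L_1L_1'+(L_0+L_1^2)\sqrt M.$$

**Lemma 2.6** (Second moments). *Under Assumptions 2.1–2.4, if $h\le\frac{\mu}{4L_1^2}\wedge1$, then $\mathbb E|Y_t|^2\le Md$ for all $t\ge0$. Moreover, $\pi(|\cdot|^2)\le Nd$.*

This standard estimate is proved in Appendix A.

**Theorem 2.7** (Main result). *Let Assumptions 2.1–2.5 hold and $h\le\frac{\mu}{4L_1^2}\wedge1$. For every $a\in(0,\eta)$ and $n\ge0$,*

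$$\mathcal W_2(\nu\bar p_n,\pi)\le C_1(a)\sqrt d\,h+C_2(a)\,e^{-anh}\,\mathcal W_2(\nu,\pi),\tag{6}$$

*where, with $\kappa:=L_1+2a$,*

$$C_1(a):=\Big(1+\frac{L_1+a}{\sqrt{a(\eta-a)}}\Big)\Big(\frac B\kappa+\frac{L_1}{\sqrt\kappa}\Big),\qquad C_2(a):=1+\sqrt{\frac{L_1+a}{\eta-a}}.$$

For example, $a=1/\rho$ gives

$$\mathcal W_2(\nu\bar p_n,\pi)\le(2+\rho L_1)\Big(\frac B{L_1}+\sqrt{L_1}\Big)\sqrt d\,h+\big(1+\sqrt{1+\rho L_1}\big)e^{-nh/\rho}\,\mathcal W_2(\nu,\pi).$$

By comparison, the coefficient of $\sqrt d\,h$ in (Yang & Wang, 2025) contains a factor larger than $e^{3\rho L_1}$. Taking $h$ of order $\epsilon/\sqrt d$ gives the mixing time $\tilde O(\sqrt d/\epsilon)$.

The original theorem uses the rate

$$\lambda:=\frac{\eta}{\log\mathcal K+1+\eta/(2L_1)},\qquad\mathcal K:=\Big(\frac{2\rho L_1}{1-e^{-2L_1}}\Big)^{1/2}e^{4/\rho}\vee e^{2L_1+2/\rho}.\tag{7}$$

Here we have inserted the one-sided Lipschitz constant $L=L_1$ from Section 2.2 of that paper, and corrected its misprint $\eta=-2/\rho$. Any other $L>0$ also gives a rate below $\eta$, which Theorem 2.7 covers.

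**Corollary 2.8** (Theorem 2.10 of Yang & Wang, 2025). *Let Assumptions 2.1–2.5 hold and $h\le\frac1{2L_1}\wedge\frac\mu{4L_1^2}\wedge\frac1\mu\wedge1$. For all $n\ge0$,*

$$\mathcal W_2(\nu\bar p_n,\pi)\le\bar C_1\sqrt d\,h+\bar C_2\sqrt d\,e^{-\lambda nh},\tag{8}$$

*where $\bar C_1:=C_1(15\eta/16)$ and $\bar C_2:=e^{16/15}(\sqrt M+\sqrt N)$.*

Both results are proved in Appendix C. Appendix D checks that $\bar C_1$ and $\bar C_2$ do not exceed the original constants.

### 2.3. Overview of Proof

The drift of $Y$ differs from the Langevin drift by

$$D_t:=b(Y_t)-b(Y_{\underline t}).$$

This error has size $\sqrt{dh}$, so an entropy estimate that uses only its size gives order one half. Its time averages are smaller, and we arrange for only these to enter.

**Step 1.** Take $V_0\sim\pi$ and define the corrector $R$ and the corrected process $V$ by

$$R_t:=e^{-\kappa t}(V_0-x_0)+\int_0^te^{-\kappa(t-s)}D_s\,\mathrm ds,\qquad V_t:=Y_t+R_t.\tag{9}$$

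Since $\mathrm dR_t=(D_t-\kappa R_t)\,\mathrm dt$, the frozen drift cancels, and $V$ has drift $b(Y_t)-\kappa R_t$. This is within $(L_1+\kappa)|R_t|$ of $b(V_t)$.

**Step 2.** The integral in (9) is $O(\sqrt d\,h)$ in $L^2$, uniformly in $t$ (Lemma 3.2).

**Step 3.** A Langevin diffusion that starts from $\pi$ and has a small extra drift stays close to $\pi$ for all time (Lemma 3.1). Thus $R$ controls both the distance from $Y_t$ to $V_t$ and the distance from the law of $V_t$ to $\pi$.

## 3. Two Uniform-in-Time Estimates

### 3.1. The Langevin SDE with a Perturbed Drift

**Lemma 3.1.** *Let Assumptions 2.2 and 2.3 hold. Let $u$ be progressively measurable with $\int_0^t\|u_r\|_2^2\,\mathrm dr<\infty$ for all $t$, and let the adapted process $V$ satisfy*

$$\mathrm dV_t=(b(V_t)+u_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad V_0\sim\pi.\tag{10}$$

*Then, for all $a\in(0,\eta)$ and $t\ge0$,*

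$$\mathcal W_2^2(\mathrm{Law}(V_t),\pi)\le\frac1{2(\eta-a)}\int_0^te^{-2a(t-r)}\|u_r\|_2^2\,\mathrm dr.$$

This is an integrated form of the entropy dissipation inequality used by Vempala and Wibisono (2019). We prove it by duality, so that no regularity of densities has to be checked. The proof uses the easy half of the formula of Boué and Dupuis (1998) and the classical entropic reading of hypercontractivity (cf. Carlen & Cordero-Erausquin, 2009).

### 3.2. The Discounted Drift Error

**Lemma 3.2.** *Under the hypotheses of Theorem 2.7, for all $\kappa>0$ and $t\ge0$,*

$$\Big\|\int_0^te^{-\kappa(t-s)}D_s\,\mathrm ds\Big\|_2\le\delta:=\Big(\frac B\kappa+\frac{L_1}{\sqrt\kappa}\Big)\sqrt d\,h.$$

The proof splits $D$ into a drift part and a martingale part, as is usual in mean-square analysis (Milstein, 1988; Durmus & Moulines, 2019; Li et al., 2022). Appendix B proves both lemmas.

## 4. Conclusion and Future Work

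The $O(\sqrt d\,h)$ bound for LMC under LSI follows from a second-moment estimate, one Itô expansion and one entropy inequality, joined by the corrector (9). We have not treated the companion results of Yang and Wang (2025) on general SDEs and on projected LMC with superlinear drift. Assumption 2.5 enters only through Lemma 3.2. Proving that lemma without it would extend the $\sqrt d\,h$ rate of Pedrotti and Whalley (2026) beyond log-concavity.

## A. Proof of the Lemma in Section 2

*Proof of Lemma 2.6.* Letting $|x|\to\infty$ in Assumption 2.1 shows that $\mu\le L_1$, so $\mu h\le\frac14$. For $0\le s\le h$,

$$\begin{aligned}\mathbb E|Y_{kh+s}|^2&=\mathbb E|\bar Y_k+s\,b(\bar Y_k)|^2+2ds\\&\le(1-2\mu s+2L_1^2s^2)\,\mathbb E|\bar Y_k|^2+2(1+\mu'+L_1'^2s)\,ds\\&\le(1-\tfrac32\mu s)\,\mathbb E|\bar Y_k|^2+\tfrac32\mu s\,Md.\end{aligned}$$

The last line is a convex combination, so induction on $k$ gives $\mathbb E|Y_t|^2\le Md$.

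By LSI, $\pi$ has a finite second moment. Integration by parts and Assumption 2.1 give $d=\int\langle x,\nabla U(x)\rangle\,\pi(\mathrm dx)\ge\mu\,\pi(|\cdot|^2)-\mu'd$, which implies the second claim. $\square$

## B. Proofs of Lemmas in Section 3

*Proof of Lemma 3.1.* Fix $0\le s<t$ and a bounded Borel function $\phi$. The function $\psi:=\log P_{t-s}e^\phi$ is also bounded. We first show that

$$\mathbb E\phi(V_t)\le\mathbb E\psi(V_s)+\tfrac14\int_s^t\|u_r\|_2^2\,\mathrm dr.\tag{11}$$

Suppose that $\int_s^t|u_r|^2\mathrm dr$ is bounded, and put

$$Z:=-\tfrac1{\sqrt2}\int_s^t\langle u_r,\mathrm dW_r\rangle-\tfrac14\int_s^t|u_r|^2\,\mathrm dr.$$

By Girsanov's theorem, $V$ solves (1) on $[s,t]$ under the probability $e^Z\mathbb P$. Hence $\mathbb E\,e^{Z+\phi(V_t)-\psi(V_s)}=1$, and Jensen's inequality gives (11). In general, switch $u$ off once $\int_s^{\cdot}|u_r|^2\mathrm dr$ reaches $j$. By pathwise uniqueness, the resulting solution equals $V_t$ at time $t$ with probability tending to one as $j\to\infty$. Since $\phi$ is bounded, (11) passes to the limit.

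Now write $H_t:=H(\mathrm{Law}(V_t))$, $p:=\eta/(\eta-a)$ and $q:=1+(p-1)e^{2\eta(t-s)}$. By (3) and (4),

$$\mathbb E\psi(V_s)\le\tfrac1qH_s+\log\|P_{t-s}e^\phi\|_{L^q(\pi)}\le\tfrac1qH_s+\log\|e^\phi\|_{L^p(\pi)}.$$

Insert this in (11) and take the supremum over $\phi$, using (3) again:

$$\tfrac1pH_t\le\tfrac1qH_s+\tfrac14\int_s^t\|u_r\|_2^2\,\mathrm dr.$$

By convexity of the exponential, $q/p=(1-\frac a\eta)+\frac a\eta e^{2\eta(t-s)}\ge e^{2a(t-s)}$. Therefore

$$e^{2at}H_t\le e^{2as}H_s+\tfrac p4\,e^{2at}\int_s^t\|u_r\|_2^2\,\mathrm dr.$$

Apply this along a partition of $[0,t]$, starting from $H_0=0$, and let the mesh tend to zero. We obtain $H_t\le\frac p4\int_0^te^{-2a(t-r)}\|u_r\|_2^2\,\mathrm dr$, and (5) completes the proof. $\square$

*Proof of Lemma 3.2.* Itô's formula gives $D_s=A_s+S_s$, where

$$A_s:=\int_{\underline s}^s\big(\nabla b(Y_r)\,b(Y_{\underline s})+\Delta b(Y_r)\big)\,\mathrm dr,\qquad S_s:=\sqrt2\int_{\underline s}^s\nabla b(Y_r)\,\mathrm dW_r.$$

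The matrix $\nabla b$ has operator norm at most $L_1$, and $\Delta b=-\nabla\Delta U$. Assumptions 2.3 and 2.5 with Lemma 2.6 therefore give $\|A_s\|_2\le B\sqrt d\,h$. So $A$ contributes at most $B\sqrt d\,h/\kappa$ to the norm in question.

The Itô isometry gives $\|S_s\|_2^2\le2L_1^2dh$. Put $I_k:=[kh,(k+1)h)\cap[0,t]$ and $G_k:=\int_{I_k}e^{-\kappa(t-s)}S_s\,\mathrm ds$. Each $G_k$ is $\mathcal F_{(k+1)h}$-measurable with $\mathbb E[G_k\mid\mathcal F_{kh}]=0$, so the $G_k$ are orthogonal. By the Cauchy–Schwarz inequality on each $I_k$,

$$\Big\|\sum_kG_k\Big\|_2^2=\sum_k\|G_k\|_2^2\le h\int_0^te^{-2\kappa(t-s)}\|S_s\|_2^2\,\mathrm ds\le\frac{L_1^2dh^2}\kappa.$$

Adding the two contributions proves the lemma. $\square$

## C. Proofs of Main Results for LMC

*Proof of Theorem 2.7.* Put $w:=\mathcal W_2(\nu,\pi)$. Only the law of $\bar Y_n$ matters, so we may take $(x_0,V_0)$ to be an $\mathcal F_0$-measurable optimal coupling of $\nu$ and $\pi$. Define $R$ and $V$ by (9), with $\kappa=L_1+2a$. By Lemma 3.2,

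$$\|R_t\|_2\le we^{-\kappa t}+\delta.\tag{12}$$

The drift of $V$ is $b(Y_{\underline t})+D_t-\kappa R_t=b(Y_t)-\kappa R_t$. Thus $V$ satisfies (10) with

$$u_t:=b(Y_t)-b(V_t)-\kappa R_t,\qquad|u_t|\le2(L_1+a)|R_t|.$$

Lemma 3.1, (12) and Minkowski's inequality give

$$\begin{aligned}\mathcal W_2(\mathrm{Law}(V_t),\pi)&\le\frac{2(L_1+a)}{\sqrt{2(\eta-a)}}\Big(\frac{we^{-at}}{\sqrt{2(\kappa-a)}}+\frac\delta{\sqrt{2a}}\Big)\\&=\sqrt{\frac{L_1+a}{\eta-a}}\;we^{-at}+\frac{L_1+a}{\sqrt{a(\eta-a)}}\;\delta.\end{aligned}$$

At $t=nh$ we have $\mathcal W_2(\nu\bar p_n,\pi)\le\|R_t\|_2+\mathcal W_2(\mathrm{Law}(V_t),\pi)$. Adding (12) and using $\kappa\ge a$ gives (6). $\square$

*Proof of Corollary 2.8.* Take $a=15\eta/16$ and put $\ell:=L_1/\eta$. By (7), $\mathcal K\ge\sqrt{2\rho L_1}=2\sqrt\ell$, so

$$C_2(a)=1+\sqrt{16\ell+15}\le2e\sqrt{\ell+1}\le2e\sqrt{\ell e^{1/\ell}}\le e^{\eta/\lambda}.$$

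This chain also shows that $\eta/\lambda\ge\log(2e)>16/15$, so $\lambda<a$.

By Lemma 2.6, $\mathcal W_2(\nu\bar p_n,\pi)\le\bar w:=(\sqrt M+\sqrt N)\sqrt d$ for every $n\ge0$. Combining this with (6) gives

$$\mathcal W_2(\nu\bar p_n,\pi)\le\bar C_1\sqrt d\,h+\bar w\,\big(1\wedge e^{\eta/\lambda-anh}\big).$$

Since $1\wedge z\le z^{\lambda/a}$ for $z>0$, the last factor is at most $e^{16/15}e^{-\lambda nh}$. This is (8). $\square$

## D. Comparison of Constants

Keep $a=15\eta/16$ and $\ell=L_1/\eta$. With $L=L_1$, the two constants in equation (148) of (Yang & Wang, 2025) have the form

$$2e^{(1+12L_1)/(2\lambda)}\sqrt\Gamma\qquad\text{and}\qquad2e\sqrt Q.$$

Here $Q=\frac{1+\mu'}c+\frac{2+2L_1'^2+\mu'}\mu+\sigma_1$ for some $c\in(0,2\mu)$. Dropping nonnegative terms from the radicand $\Gamma$ given there, we have

$$\Gamma\ge4L_0'^2+4L_1^2L_1'^2+(16N+4\sigma_1)(L_0^2+L_1^4)+20L_1^2\ge B^2+L_1^2.$$

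For the first constant, $\mathcal K\ge1$ gives

$$1+\frac{L_1+a}{\sqrt{a(\eta-a)}}=1+\frac{16\ell+15}{\sqrt{15}}\le5(1+\ell)\le e^{3+6\ell}\le e^{6L_1/\lambda}.$$

Since $\kappa\ge2\lambda$, both $\kappa^{-1}$ and $\kappa^{-1/2}$ are at most $e^{1/(2\lambda)}$. Hence

$$\bar C_1\le e^{(1+12L_1)/(2\lambda)}(B+L_1)\le2e^{(1+12L_1)/(2\lambda)}\sqrt\Gamma.$$

For the second constant, $c<2\mu$ gives $Q\ge\sigma_1+\frac32N$. Thus $M\le Q$ and $N\le\frac23Q$, and

$$\bar C_2\le e^{16/15}\big(1+\sqrt{2/3}\big)\sqrt Q<2e\sqrt Q.$$

So (8) also holds with the constants originally stated. $\square$
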